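\documentclass[journal,12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\title{\Large A Gap Theorem for Safe Reinforcement Learning with Continuous Policies and Analytic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Barrier transformations allow actor-critic methods to learn policies that respect state constraints. The guarantees for these methods assume a continuously differentiable value function, and a remaining cost gap is usually attributed to the choice of basis. This paper determines when some basis can close the gap. The setting is a real-analytic control-affine system with stabilizable linearization, an analytic positive definite state penalty with nondegenerate minimum, and a quadratic input penalty, on a region from which nearly optimal trajectories keep away from the constraint boundary. It is shown that if any controller whose trajectories depend continuously on the initial state has regret at most $\kappa r^N$ on a ball of radius $r\le1$, then the value function is real analytic on the ball of half that radius. The constants $\kappa$ and $N$ depend only on a priori bounds and not on the controller. Consequently, on a sublevel set of the value function within such a region, either monomial critics have Bellman error and regret exponentially small in their degree on compact subsets, or the worst-case regret of all continuous controllers, with or without memory, has a positive lower bound. For a diagonal quadratic penalty in logarithmic barrier coordinates, the condition on the region is verified on all compact sets of feasible states for linear plants and fully actuated manipulators. For linear plants, the first alternative then holds if the two bounds on each state differ in magnitude by a factor of at most $(2+\sqrt3)e^{\sqrt3}\approx21.09$, and this factor is sharp.
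\end{abstract}

\section{Introduction}

Reinforcement learning (RL) for continuous-time systems is commonly implemented through approximate dynamic programming. A critic approximates the optimal value function in a finite basis, an actor is computed from the gradient of the approximation, and the weights are tuned to reduce the Bellman error (see, e.g., \cite{VL,KWD}). In safety-critical problems, a barrier transformation (BT) first maps the admissible box of states onto the whole space, so that bounded trajectories of the transformed system are safe \cite{Yang,Greene}. Mahmud, Nivison, Bell, and Kamalapurkar \cite{Mahmud} extended this approach to systems with unknown parameters. A recent variant uses barrier states \cite{Satharasi}.

The guarantee in \cite{Mahmud}, like those it builds on, assumes that the optimal value function is continuously differentiable. The authors of \cite{Mahmud} observe that this assumption is a strong one for methods that penalize proximity to obstacles, but it is not verified for the BT either. They also report that, for a two-link manipulator, the learned policy has cost $95.1$, whereas an offline solver attains $57.9$. They conjecture that the basis is responsible, and they pose the systematic selection of a basis for barrier-transformed dynamics as an open problem. Behind that problem lies a more basic question: when can the gap be closed by any basis, or by any continuous controller at all?

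It is classical that value functions can have kinks. Under suitable hypotheses on the Hamiltonian, differentiability is tied to uniqueness of optimal trajectories and to the absence of shocks and conjugate points \cite{CF,Caroff,CS}, and a function that solves a Hamilton--Jacobi equation in both directions of time is regular \cite{BCJS}. These results concern exact optimality, and a kink need not obstruct approximate optimality. Discontinuous feedback can be nearly optimal \cite{AB}, and smooth feedback can be nearly optimal on average over initial states \cite{KV}. Section \ref{sec:family} even gives a $C^\infty$ system with a nondifferentiable value function for which continuous controllers are uniformly nearly optimal. Topological obstructions such as those in \cite{KK,MC} address stability and safety, and do not bound the cost.

The primary contribution of this paper is a gap theorem for analytic problems (Theorem \ref{thm:gap}). On regions from which nearly optimal trajectories stay bounded in the barrier coordinates, one continuous controller with regret below an a priori threshold forces the value function to be analytic. No bound on the Lipschitz constant, the size, or the memory of the controller is used, and the system may be underactuated and uncontrollable. The differentiability assumption is therefore necessary for arbitrarily accurate learning with continuous policies. Moreover, if any basis gives arbitrarily small regret on the compact subsets of a sublevel set, then monomials in the barrier coordinates do so at an exponential rate (Theorem \ref{thm:basis}).

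Three further results complete the picture. The boundedness hypothesis is proved on all compact sets of feasible states for a class of problems that contains both examples of \cite{Mahmud} (Lemma \ref{lem:confined}). When the value function is continuous, the least regret of continuously chosen inputs is determined, up to a factor equal to the state dimension, by the topology of the open-loop cost (Theorem \ref{thm:depth}). Finally, the BT can itself create a gap for a linear plant, and the asymmetry of the box at which this first becomes possible is found exactly (Theorem \ref{thm:linear}).

Several ideas are borrowed. The proof of Theorem \ref{thm:gap} is a quantitative form of Jacobi's argument that an extremal stops minimizing past a conjugate point. Its fixed-point step resembles arguments for Chebyshev sets \cite{Klee}, and nearly extendable minimizers appear in Riemannian geometry under the name of small excess \cite{Otsu}. Theorem \ref{thm:depth} is a quantitative relative of characterizations of continuous near-best approximation \cite{Tsarkov}. Its proof adapts a concatenation homotopy from \cite{GFS} and a selection construction from \cite{Uspenskij}.

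Section \ref{sec:problem} formulates the problem, and Section \ref{sec:BT} studies nearly optimal trajectories of the transformed system. Section \ref{sec:regularity} states the gap theorem, and Section \ref{sec:RL} derives its consequences for RL. Examples are given in Section \ref{sec:examples}, and limitations are discussed in Section \ref{sec:conclusion}.

\section{Problem Formulation}\label{sec:problem}
\subsection{Control objective}
The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)\theta+g(x)u,\qquad x\in\R^n,\quad u\in\R^q,
\end{equation}
with constraints $x_i\in(a_i,A_i)$, where $a_i<0<A_i$. The parameter $\theta$ is fixed, and all lower bounds below hold even for controllers that know it. The BT
\begin{equation}\label{eq:BT}
s_i=b_i(x_i)\coloneqq\log\frac{A_i(a_i-x_i)}{a_i(A_i-x_i)}
\end{equation}
is an analytic diffeomorphism from the box onto $\R^n$. It turns \eqref{eq:plant} into a system
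\begin{equation}\label{eq:sys}
\dot s=F(s)+G(s)u,\qquad s(0)=y,
\end{equation}
whose complete solutions correspond to the safe trajectories of \eqref{eq:plant}. For $u\in L^2=L^2([0,\infty),\R^q)$, let
\[
J(y,u)\coloneqq\int_0^\infty\big(Q(s)+|u|^2\big)\,dt,\qquad V^*(y)\coloneqq\inf_uJ(y,u),
\]
where $J=\infty$ if the solution is not complete. A positive definite input weight can be absorbed into $G$. For $c\in(0,\infty]$, let $\Omega_c\coloneqq\{y:V^*(y)<c\}$, so that $\Omega_\infty$ is the feasible set. An input, or its trajectory, is \emph{$\eta$-optimal} if $J(y,u)\le V^*(y)+\eta<\infty$. The symbols $|\cdot|$ and $\|\cdot\|$ denote Euclidean and $L^2$ norms, and $B(y,r)$ is an open ball.

\begin{assumption}\label{ass:basic}
The functions $F$, $G$, and $Q$ are $C^\infty$, $F(0)=0$, and $(DF(0),G(0))$ is stabilizable. Furthermore, $Q(0)=0$ and $Q(s)\ge\underline q\min\{1,|s|^2\}$ for some $\underline q>0$.
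\end{assumption}

\begin{assumption}\label{ass:analytic}
The functions $F$, $G$, and $Q$ are real analytic.
\end{assumption}

Assumption \ref{ass:basic} is in force throughout. Assumption \ref{ass:analytic} holds if $f$ and $g$ are analytic and $Q$ is a quadratic form, as in the examples of \cite{Mahmud}.

\subsection{Controllers and critics}
A \emph{controller} on $K\subset\Omega_\infty$ assigns an input $u_y$ to each initial state $y\in K$. Its \emph{regret} on $K$ is
\[
\sup_{y\in K}\big(J(y,u_y)-V^*(y)\big).
\]
It is \emph{continuous} if, for each $t$, the state $s(t)$ depends continuously on $y$. This class contains every safe locally Lipschitz feedback. It also contains every safe controller whose internal states, such as weights or parameter estimates, are initialized continuously and obey locally Lipschitz differential equations.

The actor and the Bellman error of a $C^1$ critic $W$ are
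\[
\hat u_W\coloneqq-\tfrac12G^T\nabla W,\qquad \delta_W\coloneqq Q+\nabla W^TF-|\hat u_W|^2 .
\]
Along any solution of \eqref{eq:sys}, completion of squares gives
\begin{equation}\label{eq:square}
\tfrac{d}{dt}W(s)+Q(s)+|u|^2=\delta_W(s)+|u-\hat u_W(s)|^2 .
\end{equation}
Let $O\ni0$ be bounded and open, and let $\beta\in[0,1)$. A critic $W\in C^1(\overline O)$ is \emph{$\beta$-accurate on $O$} if $W(0)=0$, $|\delta_W|\le\beta Q$ on $O$, and there is a constant $\ell$ such that $0\le W<\ell$ on $O$ and $W=\ell$ on $\partial O$.

\section{Barrier Transformation}\label{sec:BT}
\subsection{Basic properties}
Fix a matrix $L$ such that $DF(0)+G(0)L$ is Hurwitz. For $v\in L^2$, let $\tilde J(y,v)$ denote the cost of applying $u=Ls+v$ from $y$. Every input of finite cost has this form. The following facts are standard.

\begin{lemma}\label{lem:basic}
(a) The set where $\tilde J<\infty$ is open in $\R^n\times L^2$. On this set, $\tilde J$ is continuous and $s(t)\to0$ locally uniformly. In particular, $V^*$ is upper semicontinuous.

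(b) If $W$ is $\beta$-accurate on $O$, then $W\le(1+\beta)V^*$ on $O$. For each $\beta'\in(\beta,1)$, some continuous controller on $O$ has cost at most $W/(1-\beta')$.

(c) Under Assumption \ref{ass:analytic}, $V^*$ is analytic near the origin, $\delta_{V^*}=0$ there, and $D^2V^*(0)$ is positive definite.
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\subsection{Analysis}
As emphasized in \cite{Mahmud}, solutions of \eqref{eq:sys} can escape in finite time. A quadratic penalty on $s$ grows only like the square of a logarithm at the boundary of the box, so a trajectory can approach the boundary at bounded cost. The next definition excludes this behavior for nearly optimal trajectories.

\begin{definition}
A compact set $K\subset\Omega_\infty$ is \emph{confined} if there are $\eta,\bar R>0$ such that every $\eta$-optimal trajectory from $K$ satisfies $|s(t)|\le\bar R$ for all $t\ge0$.
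\end{definition}

Optimal inputs exist from every point of a confined set of an analytic problem (Lemma \ref{lem:finite} in the Appendix).

\begin{lemma}\label{lem:confined}
Let Assumption \ref{ass:analytic} hold.

(a) The level $c_\infty\coloneqq\liminf_{|s|\to\infty}V^*(s)$ is positive, and every compact subset of $\Omega_{c_\infty}$ is confined.

(b) Suppose that $Q(s)=\sum_iq_is_i^2$ with $q_i>0$, and that \eqref{eq:plant} can be written as
\begin{equation}\label{eq:lin}
\dot x=A_0x+B_0w,\qquad u=\psi(x)+\Gamma(x)w,
\end{equation}
where $A_0$ and $B_0$ are constant matrices, $\psi$ and $\Gamma$ are smooth on the closed box, and $\Gamma$ is invertible there. Then every compact subset of $\Omega_\infty$ is confined.
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

The form \eqref{eq:lin} covers linear plants, fully actuated manipulators with position and velocity bounds, and the two-state example of \cite{Mahmud}.

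\section{Regularity Analysis}\label{sec:regularity}
Let Assumption \ref{ass:analytic} hold, and let $K$ be confined with constants $\eta$ and $\bar R$. Choose $\bar V\ge\max_KV^*$. Choose $r_0\in(0,\bar R]$ and $M$ with the following two properties.
\begin{itemize}
\item $F$, $G$, and $Q$ extend holomorphically, with norm at most $M$, to the complex $r_0$-neighborhood of the real ball $\overline B(0,\bar R)$.
\item $V^*$ extends holomorphically from $B(0,r_0)$, with modulus at most $M$, to the complex ball of the same radius.
\end{itemize}
The second property is available by Lemma \ref{lem:basic}(c). The numbers $n,q,\underline q,\eta,\bar R,\bar V,r_0,M$ are called the \emph{a priori bounds}. They involve no regularity of $V^*$ away from the origin.

\begin{theorem}\label{thm:gap}
Let Assumptions \ref{ass:basic} and \ref{ass:analytic} hold, and let $K$ be confined. There are $\kappa>0$ and an integer $N\ge2$, depending only on the a priori bounds, with the following property. Suppose that $0<r\le1$, that $\overline B(\bar y,r)\subset K$, and that some continuous controller has regret at most $\kappa r^N$ on $\overline B(\bar y,r)$. Then:
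\begin{enumerate}
\item[(a)] the optimal input from each point of $B(\bar y,r/2)$ is unique;
\item[(b)] $V^*$ is real analytic on $B(\bar y,r/2)$;
\item[(c)] the germ of $V^*$ at $\bar y$ extends holomorphically, with modulus at most $1/\kappa$, to the complex ball of radius $\kappa r^N$ about $\bar y$.
\end{enumerate}
If $G$ has rank $n$ on $K$, one can take $N=2$, with $\kappa$ depending also on a positive lower bound for $GG^T$ on $K$.
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

The mechanism is as follows. By Brouwer's theorem, a continuous controller steers some nearby initial state exactly through any given state $y$. If its regret is small, every optimal trajectory from $y$ can then be extended backward, nearly optimally, by one and the same arc. Analyticity in time prevents two distinct extremals, or an extremal and an infinitesimal variation of it, from agreeing so closely on an interval.

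\begin{remark}
A single point at which $V^*$ is not analytic thus costs every continuous controller more than $\kappa r^N$ on each ball in $K$ of radius $r\le1$ centered there. Under parametric uncertainty, one pair $(\kappa,N)$ serves all values of $\theta$ that share the a priori bounds.
\end{remark}

\section{Model-Based Reinforcement Learning}\label{sec:RL}
\subsection{Value function approximation}
The following theorem answers the question of basis selection on compact sets.

\begin{theorem}\label{thm:basis}
Let Assumptions \ref{ass:basic} and \ref{ass:analytic} hold. Let $c\in(0,\infty]$ be such that every compact subset of $\Omega_c$ is confined. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $V^*$ is differentiable on $\Omega_c$.
\item[(ii)] The optimal input from each state in $\Omega_c$ is unique.
\item[(iii)] On each compact subset of $\Omega_c$, continuous controllers attain arbitrarily small regret.
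\item[(iv)] $V^*$ is real analytic on $\Omega_c$.
\item[(v)] For each compact $K\subset\Omega_c$, there are $C,\lambda>0$ and, for all large $d$, a linear combination $W_d$ of the monomials in $s$ of degrees $2,\dots,d$ with the following properties. The Bellman error satisfies $|\delta_{W_d}|\le Ce^{-\lambda d}Q$ on $K$. The actor $\hat u_{W_d}$ steers every state in $K$ safely and exponentially to the origin, and its regret on $K$ is at most $Ce^{-2\lambda d}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

The links among (i), (ii), and (iv) have classical counterparts \cite{CF,Caroff}. The new implication is that (iii) forces the others.

\subsection{Bellman error}
Theorem \ref{thm:gap} also limits the Bellman error of every critic, whatever its parametrization.

\begin{corollary}\label{cor:BE}
In the setting of Theorem \ref{thm:gap}, let $W$ be $\beta$-accurate on $O$, and let $\overline B(\bar y,r)\subset K\cap O$ with $0<r\le1$. If $V^*$ is not analytic at $\bar y$, then
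\[
\beta\ge\frac{\kappa r^N}{2\bar V+\kappa r^N}.
\]
\end{corollary}
\begin{proof}
Lemma \ref{lem:basic}(b) gives continuous controllers with regret at most $\bar V(\beta+\beta')/(1-\beta')$ on the ball. By Theorem \ref{thm:gap}, this quantity exceeds $\kappa r^N$. Let $\beta'\downarrow\beta$.
\end{proof}

A critic that is more accurate than this bound therefore proves that $V^*$ is analytic at $\bar y$. No information about the second derivatives of the critic is required.

\subsection{Size of the gap}
When a gap exists, its size is governed by the sublevel sets of the open-loop cost,
\[
\cA(y,a)\coloneqq\{v\in L^2:\tilde J(y,v)<a\}.
\]
The \emph{depth} $D(c)$ is the infimum of the numbers $d>0$ with the following property: for all $y$, all real $a\le c$, and all $k\in\{0,\dots,n-1\}$, every continuous map from the $k$-sphere into $\cA(y,a)$ extends to a continuous map from the $(k+1)$-ball into $\cA(y,a+d)$. For $k=0$, this measures the height of the mountain passes between inputs.

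Let $P(c)$ be the infimum of the regret on $\Omega_c$ over all controllers of the form $u=Ls+\sigma(y)$, where $\sigma:\Omega_c\to L^2$ is continuous and $\sigma(0)=0$. Both $D(c)$ and $P(c)$ may be infinite. Analyticity is not needed for the next result.

\begin{theorem}\label{thm:depth}
Let Assumption \ref{ass:basic} hold, and let $V^*$ be continuous on $\Omega_c$. Then $D(c)\le P(c)$, and $P(c')\le nD(c)$ whenever $c'>0$ and $c'+nD(c)<c$. If $c=\infty$, then
\[
D(\infty)\le P(\infty)\le nD(\infty).
\]
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Continuity of $V^*$ holds under the hypotheses of Theorem \ref{thm:basis}, by Lemma \ref{lem:finite}(b). The controller that gives the upper bound stores the initial state and need not be a static actor.

\section{Examples}\label{sec:examples}
\subsection{Linear dynamical systems}
A linear plant with box constraints and a penalty quadratic in $x$ gives a convex problem. A penalty quadratic in $s$ need not preserve this convexity. Let $r_*\coloneqq(2+\sqrt3)e^{\sqrt3}\approx21.09$.

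\begin{theorem}\label{thm:linear}
Let the plant be linear and stabilizable, and let $Q(s)=\sum_iq_is_i^2$ with $q_i>0$.

(a) If $1/r_*\le A_i/|a_i|\le r_*$ for all $i$, then statements (i)--(v) of Theorem \ref{thm:basis} hold on the whole feasible set.

(b) Let $a<0<A$ with $A/|a|\notin[1/r_*,r_*]$, and consider
\begin{equation}\label{eq:example}
\dot x_1=-x_1+ku,\qquad\dot x_2=-x_2-ku,\qquad x\in(a,A)^2,\qquad Q=s_1^2+s_2^2 .
\end{equation}
Every state in the box is feasible. For all large $k$, there is a compact set on which the regret of all continuous controllers has a positive lower bound.
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\subsection{A family of smooth dynamical systems}\label{sec:family}
Let $n\ge2$, and let $\chi_1,\chi_2,\chi_3\ge0$ be $C^\infty$ functions supported in $(-1,1)$, $(1,2)$, and $(2,3)$, respectively. Require $\chi_1=1$ on $[-\frac12,\frac12]$ and $\int\chi_2(\tau)\,d\tau/\tau=\int\chi_3(\tau)^2\,d\tau/\tau=1$. Given a smooth function $\Psi(\xi)\ge2\xi^2$, consider
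\begin{gather*}
\dot s_0=-s_0,\qquad\dot s_i=-\chi_1(s_0)s_i+\chi_3(s_0)u_i\quad(1\le i\le n-1),\\
Q=s_0^2+\sum_{i\ge1}\Big(2\chi_1(s_0)s_i^2+\chi_2(s_0)\big(\Psi(s_i)-2s_i^2\big)\Big).
\end{gather*}
Assumption \ref{ass:basic} holds with $L=0$. Bounded sets of initial states and inputs give bounded trajectories, and $J$ is Lipschitz on them. Hence all compact sets are confined and $V^*$ is continuous.

If $y_0\le2$, the input has no effect on the state. If $y_0\ge2$, let $\omega(t)=\chi_3(y_0e^{-t})$ and $\xi_i=y_i+\langle\omega,u_i\rangle$. Direct integration gives
\[
J(y,u)=\tfrac12y_0^2+\sum_{i\ge1}\big(\|u_i\|^2-\xi_i^2+\Psi(\xi_i)\big).
\]
Since $\|\omega\|\le1$, the term $\|u_i\|^2-\xi_i^2$ is convex in $u_i$. If $y_0\ge3$, then $\|\omega\|=1$, and the least value of the $i$th summand for a given $\xi_i$ is
\begin{equation}\label{eq:reduced}
y_i^2-2y_i\xi_i+\Psi(\xi_i).
\end{equation}

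\subsubsection{Analyticity cannot be replaced by smoothness}
Let $\Psi$ be convex and constant on $[-1,1]$. Then $J(y,\cdot)$ is convex, so $D(\infty)=0$, and $P(\infty)=0$ by Theorem \ref{thm:depth}. However, the minimum of \eqref{eq:reduced} over $\xi_i$ is at most $y_i^2+\Psi(0)-2|y_i|$, with equality at $y_i=0$. Thus $V^*$ is not differentiable, and Theorems \ref{thm:gap} and \ref{thm:basis} fail without Assumption \ref{ass:analytic}.

\subsubsection{The factor in Theorem \ref{thm:depth} cannot be less than $n-1$}
Let $\Psi(\xi)=(\xi^2-1)^2+3$. Each summand of $J$ exceeds a convex function of $u_i$ by an amount between $0$ and $1$. Moving $u_i$ along a segment to a fixed minimizer of its summand therefore raises the cost by at most $1$ on the way, and does not raise it at the end. Moving the $u_i$ one at a time contracts $\cA(y,a)$ inside $\cA(y,a+1)$. Hence $D(\infty)\le1$.

Now suppose that a continuous controller has regret less than $n-1$ on the cube $y_0=3$, $|y_i|\le n$. By \eqref{eq:reduced}, coordinate $i$ contributes at least $(\xi_i^2-1)^2+2|y_i|-2y_i\xi_i$ to the regret. It follows that $y_i\xi_i>0$ on the faces $y_i=\pm n$. By the Poincar\'e--Miranda theorem, all the $\xi_i$ vanish at some point of the cube. The regret there is at least $n-1$, a contradiction. Hence $P(\infty)\ge n-1$.

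\section{Conclusion}\label{sec:conclusion}
For analytic problems, on sublevel sets whose compact subsets are confined, differentiability of the value function is exactly the condition under which continuous policies can be uniformly nearly optimal on compact sets. When it holds, monomials in the barrier coordinates converge exponentially. When it fails, neither a richer basis nor continuous internal dynamics removes the gap, and the designer has to change the penalty or allow discontinuous decisions.

The results have several limitations. The lower bounds concern the worst initial state and do not bound average regret. The constants in Theorem \ref{thm:gap} are uniform but have not been evaluated numerically. Theorem \ref{thm:basis} shows that accurate weights exist, but it does not prove that a particular update law finds them, and the number of monomials grows like $d^n$. Finally, although the theorems apply to the manipulator of \cite{Mahmud}, they do not decide which alternative holds for it.

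\appendix

Throughout the Appendix, $C\ge1$ denotes a constant that may change from line to line. In Lemma \ref{lem:finite} and in the proof of Theorem \ref{thm:gap}, all constants depend only on the a priori bounds.

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) On a shell $\{\rho/2\le|s|\le\rho\}$, the penalty $Q$ is bounded below, so $|\dot s|\le C(Q+|u|^2)$. Each crossing of the shell thus has a cost bounded below by a positive constant. A trajectory of finite cost has $\liminf|s(t)|=0$ and crosses each shell finitely often, so it converges to the origin. The same estimate gives
\begin{equation}\label{eq:shell}
\inf_{|s|\ge\rho}V^*(s)>0\qquad\text{for all }\rho>0 .
\end{equation}

Under $u=Ls+v$, a quadratic Lyapunov function of the linearization has derivative at most $-|s|^2+C|v|^2$ near the origin. Hence, if $|s(t_0)|^2+\int_{t_0}^\infty|v|^2$ is small, then $\sup_{t\ge t_0}|s|^2$ and the cost after $t_0$ are at most $C$ times this quantity. For a pair $(y,v)$ of finite cost, the quantity tends to zero as $t_0\to\infty$. Continuous dependence on $[0,t_0]$ now proves (a).

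(b) By \eqref{eq:square}, $-\dot W\le(1+\beta)(Q+|u|^2)$ while $s\in O$. Take a trajectory of finite cost from $y\in O$. Integrate from the last time at which it lies on $\partial O$, or from time $0$ if there is no such time. Since $W(y)<\ell$, this gives $W(y)\le(1+\beta)J(y,u)$.

Next, choose a continuous feedback $\pi$ on $O$, smooth away from the origin, with $|\pi-\hat u_W|^2\le(\beta'-\beta)Q$. Under $\pi$, equation \eqref{eq:square} gives $\dot W\le-(1-\beta')(Q+|u|^2)$. Solutions therefore stay in a compact subset of $O$ and have the stated cost. The only solution from the origin is zero, so all solutions are unique in forward time. Hence they depend continuously on $y$.

(c) By \cite{Lukes}, for analytic data with stabilizable linearization and $D^2Q(0)>0$, the equation $\delta_W=0$ has an analytic solution near the origin whose lowest-order part is a positive definite quadratic form. This solution is $0$-accurate on a small sublevel set, where it equals $V^*$ by (b).
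\end{proof}

The remaining analytic arguments use a finite horizon. Let $K\subset\Omega_\infty$ be compact, with $V^*\le\bar V$ on $K$, and let $V^*$ be analytic on $B(0,r_0)$. There are $T\ge1$ and $\eta_0\in(0,1]$ such that every $\eta_0$-optimal trajectory from $K$ satisfies
\begin{equation}\label{eq:horizon}
|s(t)|<r_0/2\qquad\text{for all }t\ge T .
\end{equation}
Indeed, by \eqref{eq:shell}, choose $\eta_0$ so that $V^*\ge2\eta_0$ outside $B(0,r_0/2)$. Choose $\rho\le1$ so that $V^*<\eta_0$ on $B(0,\rho)$, and take $T>(\bar V+1)/(\underline q\rho^2)$. The trajectory enters $B(0,\rho)$ by time $T$, after which its remaining cost is less than $2\eta_0$. This proves \eqref{eq:horizon}. If $K$ is confined, take also $\eta_0\le\eta$. Then $T$ and $\eta_0$ can be chosen from the a priori bounds alone.

By \eqref{eq:square}, an optimal trajectory follows the feedback $\hat u_{V^*}$ after time $T$. An optimal input is therefore determined by its restriction to $[0,T]$.

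For $t\in[0,1]$ and $u\in L^2(-t,T)$, start \eqref{eq:sys} from $s(-t)=y$. Whenever $|s(T)|<r_0$, define
\[
\cJ_t(y,u)\coloneqq\int_{-t}^T\big(Q(s)+u^Tu\big)\,d\tau+V^*(s(T)).
\]
For real arguments, $\cJ_t(y,u)\ge V^*(y)$. Let $p$ solve
\[
\dot p=-\nabla_s\big(Q+p^T(F+Gu)\big),\qquad p(T)=\nabla V^*(s(T)).
\]
Put $z=(s,p)$ and $U(z)=-\frac12G(s)^Tp$. The usual adjoint calculation gives
\begin{equation}\label{eq:grad}
\nabla_y\cJ_t=p(-t),\qquad\nabla_u\cJ_t=2\big(u-U(z)\big).
\end{equation}
The equation for $z$ is affine in $u$. Substituting $u=U(z)+\frac12\nabla_u\cJ_t$ puts it in the form
\begin{equation}\label{eq:ham}
\dot z=Z(z)+Y(z)\nabla_u\cJ_t,
\end{equation}
where $Z$ and $Y$ are analytic.

\begin{lemma}\label{lem:finite}
Let Assumption \ref{ass:analytic} hold, and let $K$ be confined. There is $r_1\in(0,1]$ such that the following statements hold. In (a) and (c), inputs are shifted to start at time $-t$ and restricted to $[-t,T]$.

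(a) If $u$ is $\eta_0$-optimal from $y\in K$, then $|z|\le C$. Moreover, $\cJ_t$ is holomorphic, and bounded by $C$ together with its derivatives up to order four, within complex distance $r_1$ of $(y,u)$.

(b) Let $y_k\to y$ in $K$, and let $u_k$ be $\epsilon_k$-optimal from $y_k$, where $\epsilon_k\to0$. Then a subsequence of $(u_k)$ converges in $L^2(0,T)$ to an optimal input from $y$. Moreover, $V^*$ is continuous on $K$.

(c) If $u$ is $\epsilon$-optimal from $y\in K$, where $0<\epsilon\le\min\{\eta_0,r_1^4\}$, then
\[
\|\nabla_u\cJ_t(y,u)\|\le C\sqrt\epsilon,\qquad D_u^2\cJ_t(y,u)\ge-C\sqrt\epsilon\,I .
\]
\end{lemma}
\begin{proof}
(a) The trajectory stays in $\overline B(0,\bar R)$, and $\|u\|^2\le\bar V+1$. Gronwall's inequality bounds $p$. It also shows that, for small $r_1$, complex perturbations of $(y,u)$ of size at most $2r_1$ move the trajectory by at most $r_0/4$. The solution depends holomorphically on these perturbations. By \eqref{eq:horizon}, $\cJ_t$ is holomorphic and bounded there. Cauchy's estimates bound its derivatives.

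(b) Along a subsequence, $u_k$ converges weakly to some $u$ in $L^2(0,T)$, and the trajectories converge uniformly by the Arzel\`a--Ascoli theorem. Since \eqref{eq:sys} is affine in the input, the limit is the trajectory of $u$. Then
\[
V^*(y)\le\cJ_0(y,u)\le\liminf\cJ_0(y_k,u_k)=\liminf V^*(y_k)\le\limsup V^*(y_k)\le V^*(y),
\]
where the last inequality is upper semicontinuity. Thus $u$, continued by the local optimal feedback, is optimal, and $V^*(y_k)\to V^*(y)$. It also follows that $\|u_k\|\to\|u\|$ on $[0,T]$, so the convergence is strong. Since this applies to every sequence $y_k\to y$, $V^*$ is continuous on $K$.

(c) The function $\phi(h)=\cJ_t(y,u+h)-V^*(y)$ is nonnegative, and $\phi(0)\le\epsilon$. Hence
\[
0\le\epsilon+D\phi(0)h+C\|h\|^2,\qquad 0\le\phi(h)+\phi(-h)\le2\epsilon+D^2\phi(0)[h,h]+C\|h\|^4 .
\]
Take $\|h\|=\epsilon^{1/2}$ in the first inequality and $\|h\|=\epsilon^{1/4}$ in the second.
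\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:confined}]
(a) Positivity follows from \eqref{eq:shell}. For compact $K\subset\Omega_{c_\infty}$, choose $\eta$ with $\max_KV^*+\eta<c_\infty$. Every $\eta$-optimal trajectory from $K$ stays in $\{V^*\le\max_KV^*+\eta\}$, which is bounded.

(b) The argument uses the original coordinates. Let $K\subset\Omega_\infty$ be compact, and take $T$ and $\eta_0$ from \eqref{eq:horizon}. By Lemma \ref{lem:basic}(a) and compactness, there is $d_0>0$ with the following property. From every state of $K$, some trajectory $(x^\circ,w^\circ)$ with $\|w^\circ\|_{L^2(0,T)}\le C$ keeps a distance of at least $2d_0$ from the boundary of the box on $[0,T]$.

Let $(x,w)$ be $\eta$-optimal from a state of $K$, where $2\eta\le\eta_0$. The constants below do not depend on this trajectory or on $\eta$. Define
\[
\tilde Q(x)=\sum_i\tilde q_i(x_i),\qquad\tilde q_i(x_i)=q_ib_i(x_i)^2+\mu(x_i-a_i)^{-2}+\mu(A_i-x_i)^{-2},
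\]
where $\mu\in(0,1]$ is so small that the added terms contribute at most $\eta$ along $x$ on $[0,T]$. With the initial state fixed, define on $L^2(0,T)$
\[
\Phi(w)=\int_0^T\big(\tilde Q(x)+|\psi(x)+\Gamma(x)w|^2\big)\,dt+V^*(s(T)),
\]
and set $\Phi=\infty$ if the trajectory leaves the open box or if $|s(T)|>3r_0/4$. Trajectories are H\"older continuous with exponent $\frac12$, so touching the boundary makes $\int\tilde Q$ infinite. By Fatou's lemma, $\Phi$ is therefore lower semicontinuous.

The functional $\Phi$ is bounded below by the optimal cost, and $\Phi(w)$ exceeds that cost by at most $2\eta$. Ekeland's principle \cite{Ekeland} gives $w'$ with $\Phi(w')\le\Phi(w)$ and $\|w'-w\|\le\sqrt{2\eta}$ that minimizes $\Phi+\sqrt{2\eta}\,\|\cdot-w'\|$. Its trajectory $x'$, continued optimally after $T$, is $2\eta$-optimal. By \eqref{eq:horizon}, the terminal restriction is inactive. Thus $\Phi$ is differentiable at $w'$, and $\|\nabla\Phi(w')\|\le\sqrt{2\eta}$. Also $\|w'\|\le C$.

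Differentiate $\Phi$ at $w'$ in the direction $w^\circ-w'$. By \eqref{eq:lin}, the variation of the state is $x^\circ-x'$. All terms other than the one containing $\tilde Q$ are bounded, so
\[
\int_0^T\nabla\tilde Q(x')^T(x'-x^\circ)\,dt\le C .
\]
Take $d_0$ small. Within distance $d_0$ of an endpoint, the derivative of $\tilde q_i$ has the outward sign, and its modulus is at least $C^{-1}$ divided by the distance to that endpoint. Elsewhere it is bounded. If $d(t)$ is the distance from $x'(t)$ to the boundary, it follows that
\begin{equation}\label{eq:L1}
\int_0^T|\nabla\tilde Q(x')|\,dt\le C,\qquad\int_0^T\frac{dt}{d(t)}\le C .
\end{equation}

The costate of $\Phi$ satisfies $\dot p=-A_0^Tp-\nabla\tilde Q-\nabla_x|\psi+\Gamma w'|^2$, so it is bounded by \eqref{eq:L1}. Since $\nabla\Phi=2\Gamma^T(\psi+\Gamma w')+B_0^Tp$, the pointwise bound $|w'|\le C+C|\nabla\Phi|$ holds. Hence, for all $t,t_0\in[0,T]$,
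\[
d(t)\le d(t_0)+C|t-t_0|+C\sqrt{\eta|t-t_0|}\le C\big(d(t_0)+\eta+|t-t_0|\big).
\]
Together with \eqref{eq:L1}, this gives $d(t_0)+\eta\ge C^{-1}$ for every $t_0$. Finally, $|x-x'|\le C\sqrt\eta$. For a sufficiently small fixed $\eta$, the trajectory $x$ thus keeps a fixed distance from the boundary on $[0,T]$. Later times are covered by \eqref{eq:horizon}.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\cT\subset\mathbb C$ be a connected open neighborhood of $[0,T]$, and let $C_0>0$. There are an integer $m\ge0$ and constants $t_1,C>0$, depending only on $\cT$, $T$, $C_0$, and $q$, with the following property. If $j:\cT\to\mathbb C^q$ is holomorphic, $|j|\le C_0$, and $\|j\|_{L^2(0,T)}\ge\frac12$, then
\[
\|j\|_{L^2(-t,0)}^2\ge C^{-1}t^{2m+1}\qquad\text{for }0<t\le t_1 .
\]
If, in addition, $|j(0)|$ has a fixed positive lower bound, one can take $m=0$, with constants that depend on that bound.
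\end{lemma}
\begin{proof}
There is $m$ such that $\max_{k\le m}|j^{(k)}(0)|\ge1/(m+1)$ for all such $j$. Otherwise, Montel's theorem gives a limit function that vanishes to infinite order at $0$ and has norm at least $\frac12$ on $[0,T]$, which is impossible. Taylor's formula and the equivalence of norms on polynomials of degree at most $m$ then give
\[
\|j\|_{L^2(-t,0)}\ge C^{-1}t^{m+1/2}-Ct^{m+3/2}.
\]
This proves the estimate for small $t$. If $|j(0)|$ is bounded below, the same calculation applies with $m=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
For an optimal input $u$ from a point of $K$, the gradient $\nabla_u\cJ_0$ vanishes. Thus $\dot z=Z(z)$ and $u=U(z)$ on $[0,T]$. Since $|z|\le C$, Cauchy's existence theorem extends $z$ holomorphically to a fixed convex neighborhood $\cT$ of $[0,T]$. The extension takes values in a fixed convex set on which $Z$, $Y$, $U$, and their derivatives are bounded. Denote it by $\bar z=(\bar s,\bar p)$, and put $\bar u=U(\bar z)$.

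Lemma \ref{lem:small} is applied below on $\cT$ with an a priori constant $C_0$. Let $m$ be the resulting integer, and set
\[
t=r/C_1,\qquad\gamma=t^{2m+1},\qquad N=4m+2,\qquad\epsilon=\kappa r^N .
\]
The constant $C_1$ is chosen large, in particular so that $t\le\min\{1,t_1\}$ and $-t\in\cT$. The constant $\kappa$ is chosen afterward, so that $\epsilon/\gamma^2=\kappa C_1^N$ is as small as required. In particular, $\epsilon\le\min\{t,\eta_0,r_1^4\}$. Fix $y\in B(\bar y,r/2)$.

\emph{Step 1: the controller passes through $y$.} Let $S(y')$ be the state that the controller reaches from $y'\in\overline B(\bar y,r)$ after time $t$. By \eqref{eq:grad} and Lemma \ref{lem:finite}, its input satisfies
\[
\int_0^t|u_{y'}|\,d\tau\le Ct+C\sqrt{t\epsilon}\le Ct .
\]
Hence $|S(y')-y'|\le Ct\le r/2$. The continuous map $y'\mapsto y+y'-S(y')$ sends $\overline B(y,r/2)$ into itself. By Brouwer's theorem, $S(y')=y$ for some $y'$ in this ball. Let $w\in L^2(-t,0)$ be the corresponding piece of input, shifted to end at time $0$. The cost of $w$, plus $V^*(y)$, is at most $V^*(y')+\epsilon$.

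\emph{Step 2: every optimal input extends backward nearly optimally.} Let $u$ be any optimal input from $y$. By Step 1, the concatenation $u^+$ of $w$ and $u$ is $\epsilon$-optimal from $y'$. Its state and costate agree with $\bar z$ on $[0,T]$. On $[-t,0]$, they solve \eqref{eq:ham} with a forcing term of norm at most $C\sqrt\epsilon$, by Lemma \ref{lem:finite}(c). Gronwall's inequality, applied backward from time $0$, and \eqref{eq:grad} give
\begin{equation}\label{eq:back}
|\bar s(-t)-y'|+\|\bar u-w\|_{L^2(-t,0)}\le C\sqrt\epsilon .
\end{equation}
Let $\bar H=D_u^2\cJ_t(\bar s(-t),\bar u)$. Lemma \ref{lem:finite}(c) at $(y',u^+)$, the estimate \eqref{eq:back}, and the bound on third derivatives show that
\begin{equation}\label{eq:semi}
-C\sqrt\epsilon\,I\le\bar H\le CI .
\end{equation}

\emph{Step 3: every optimal input is nondegenerate.} Let $H=D_u^2\cJ_0(y,u)$, which is nonnegative. Take $h\in L^2(0,T)$ with $\|h\|=1$, and extend it by zero to $[-t,0]$. Then $\langle\bar Hh,h\rangle=\langle Hh,h\rangle$. Every bounded nonnegative self-adjoint operator $\Pi$ satisfies $\|\Pi h\|^2\le\|\Pi\|\langle\Pi h,h\rangle$. With $\Pi=\bar H+C\sqrt\epsilon\,I$, inequality \eqref{eq:semi} gives
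\begin{equation}\label{eq:upper}
\|\bar Hh\|^2\le C\big(\langle Hh,h\rangle+\sqrt\epsilon\big).
\end{equation}

Let $\zeta$ be the variation of the state and costate at $(\bar s(-t),\bar u)$ in the direction $h$. Since $\nabla_u\cJ_t=0$ at this point, differentiation of \eqref{eq:grad} and \eqref{eq:ham} gives
\[
\dot\zeta=DZ(\bar z)\zeta+Y(\bar z)\bar Hh,\qquad h=DU(\bar z)\zeta+\tfrac12\bar Hh .
\]
The state component of $\zeta(0)$ is zero. Its costate component is $D_u\nabla_y\cJ_0(y,u)h$, so $|\zeta(0)|\le C$. Let $\zeta_0$ solve $\dot\zeta_0=DZ(\bar z)\zeta_0$ with $\zeta_0(0)=\zeta(0)$, and put $j=DU(\bar z)\zeta_0$. Then $j$ is holomorphic on $\cT$, $|j|\le C|\zeta(0)|\le C$, and Gronwall's inequality gives
\[
\|j-h\|_{L^2(-t,T)}\le C\|\bar Hh\| .
\]
If the right side is at most $\frac12$, then $\|j\|_{L^2(0,T)}\ge\frac12$. Since $h=0$ on $[-t,0]$, Lemma \ref{lem:small} then gives $\|\bar Hh\|^2\ge C^{-1}\gamma$. If the right side exceeds $\frac12$, the same bound holds because $\gamma\le1$. By \eqref{eq:upper} and the smallness of $\sqrt\epsilon/\gamma$,
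\begin{equation}\label{eq:coercive}
H\ge C^{-1}\gamma\,I .
\end{equation}

\emph{Step 4: the optimal input is unique.} Suppose that $u_1$ and $u_2$ are optimal from $y$, and that $\Delta=\|u_1-u_2\|_{L^2(0,T)}>0$. Then
\begin{equation}\label{eq:sep}
\Delta^2\ge C^{-1}\gamma,\qquad|\bar z_1(0)-\bar z_2(0)|\le C\Delta .
\end{equation}
Both bounds are immediate if $\Delta\ge r_1$. If $\Delta<r_1$, the second follows from \eqref{eq:grad} and Lemma \ref{lem:finite}(a). For the first, the function
\[
\phi(\tau)=\cJ_0\big(y,u_1+\tau(u_2-u_1)/\Delta\big)-V^*(y)
\]
has double zeros at $0$ and $\Delta$, and a bounded fourth derivative. Hermite interpolation gives $|\phi(\tau)|\le C\tau^2(\Delta-\tau)^2$ on $[0,\Delta]$. Thus $\phi''(0)\le C\Delta^2$, and \eqref{eq:coercive} proves the first bound.

By \eqref{eq:sep} and Gronwall's inequality, $j=(\bar u_1-\bar u_2)/\Delta$ is bounded by $C$ on $\cT$. It has norm $1$ on $[0,T]$. Lemma \ref{lem:small} gives
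\[
\|\bar u_1-\bar u_2\|_{L^2(-t,0)}^2\ge C^{-1}\gamma\Delta^2\ge C^{-1}\gamma^2 .
\]
On the other hand, \eqref{eq:back} holds for both inputs with the same $w$, so the left side is at most $C\epsilon$. For small $\epsilon/\gamma^2$, this is a contradiction. This proves (a).

\emph{Step 5: analyticity.} Let $u$ be the optimal input from $y$. For complex $\tilde y$, consider the map
\[
h\mapsto h-H^{-1}\nabla_u\cJ_0(\tilde y,u+h).
\]
By \eqref{eq:coercive} and Lemma \ref{lem:finite}(a), its derivative has norm at most $C\gamma^{-1}(|\tilde y-y|+\|h\|)$, and its value at $h=0$ has norm at most $C\gamma^{-1}|\tilde y-y|$. For suitable constants $C_2$ and $C_3$, it is therefore a uniform contraction of the complex ball $\|h\|\le\gamma/C_2$ whenever $|\tilde y-y|<\gamma^2/C_3$. Its fixed point $h(\tilde y)$ is holomorphic in $\tilde y$, and $\cJ_0(\tilde y,u+h(\tilde y))$ is holomorphic and bounded by $C$.

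For real $\tilde y\to y$, the optimal inputs from $\tilde y$ converge to $u$, by Lemma \ref{lem:finite}(b) and uniqueness. They are critical points, so they equal $u+h(\tilde y)$ when $\tilde y$ is close to $y$. Hence $V^*(\tilde y)=\cJ_0(\tilde y,u+h(\tilde y))$ near $y$. This proves (b), and taking $y=\bar y$ proves (c).

Finally, suppose that $G$ has rank $n$ on $K$. In Steps 3 and 4, $j(0)=-\frac12G(y)^T\nu$, where $\nu$ is the costate component of $\zeta(0)$ or of $(\bar z_1(0)-\bar z_2(0))/\Delta$, respectively. In both cases $\frac12\le\|j\|_{L^2(0,T)}\le C|\nu|$. Thus $|j(0)|$ is bounded below, and one can take $m=0$ and $N=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basis}]
(i)$\Rightarrow$(ii). If $u$ is optimal from $y$, then $\cJ_0(\cdot,u)\ge V^*$, with equality at $y$. By \eqref{eq:grad}, $p(0)=\nabla V^*(y)$. This determines the solution of $\dot z=Z(z)$, and hence $u$.

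(ii)$\Rightarrow$(iii). By Lemma \ref{lem:finite}(b), in which $T$ can be taken arbitrarily large, the optimal controller is continuous. Its regret is zero.

(iii)$\Rightarrow$(iv) follows from Theorem \ref{thm:gap}, applied to small closed balls in $\Omega_c$. The implications (iv)$\Rightarrow$(i) and (v)$\Rightarrow$(iii) are immediate.

(iv)$\Rightarrow$(v). As in the first implication, the optimal input from $y\in\Omega_c$ has initial value $u^*(y)\coloneqq\hat u_{V^*}(y)$. Differentiating $V^*(s(t))+\int_0^t(Q+|u|^2)\,d\tau=V^*(y)$ at $t=0$ gives $\delta_{V^*}(y)=0$. Optimal trajectories stay in $\Omega_c$, so they are the solutions of $\dot s=F+Gu^*$.

Let $E_0$ be a small compact sublevel set of $V^*$ on which $V^*$ is comparable to $|s|^2$. By compactness, all optimal trajectories from $K$ lie in the interior of $E_0$ at some common time $T_1$. Let $E\subset\Omega_c$ be a compact neighborhood of the union of $E_0$ and these trajectories on $[0,T_1]$.

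A function holomorphic near a polynomially convex compact subset of $\mathbb C^n$ can be approximated on that set by polynomials of degree at most $d$ with error $O(e^{-\lambda d})$, for some $\lambda>0$ \cite{Siciak}. The real compact set $E$ is polynomially convex, so it has arbitrarily small polynomially convex compact neighborhoods in $\mathbb C^n$. Approximate $V^*$ on such a neighborhood, and remove the constant and linear terms of the approximant. Since $V^*$ and $\nabla V^*$ vanish at the origin, Cauchy's estimates show that the resulting real polynomial $W_d$ satisfies
\[
|\nabla W_d(s)-\nabla V^*(s)|\le Ce^{-\lambda d}|s|\qquad\text{on }E .
\]
On $E$, also $|F|+|\nabla V^*|\le C|s|$ and $|s|^2\le CQ$. The bound on $\delta_{W_d}$ follows.

For large $d$, continuous dependence shows that the trajectories of $\hat u_{W_d}$ from $K$ stay in $E$ on $[0,T_1]$ and end in $E_0$. While they are in $E$, equation \eqref{eq:square} gives
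\[
\tfrac{d}{dt}V^*(s)=-Q-|\hat u_{W_d}|^2+|\hat u_{W_d}-u^*|^2\le-\tfrac12Q .
\]
They therefore remain in $E_0$ and converge exponentially. Their regret is $\int_0^\infty|\hat u_{W_d}-u^*|^2\,dt\le Ce^{-2\lambda d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
\emph{Lower bound.} Let $\sigma$ be as in the definition of $P(c)$, with regret at most $d$. Let $v\in\cA(y,a)$ with $a\le c$. Its trajectory $s$ stays in $\Omega_c$. For $t\in[0,\infty)$, let $v_t$ follow $v$ until time $t$ and then follow $\sigma(s(t))$, shifted by $t$. Put $v_\infty=v$.

The map $(v,t)\mapsto v_t$ is continuous into $L^2$. At $t=\infty$, this follows from $\sigma(0)=0$ and Lemma \ref{lem:basic}(a). The cost of $v$ after time $t$ is at least $V^*(s(t))$, so $\tilde J(y,v_t)\le\tilde J(y,v)+d$. Thus $\cA(y,a)$ contracts to the point $\sigma(y)$ inside $\cA(y,a+d)$. Hence $D(c)\le P(c)$.

\emph{Upper bound.} Assume $D(c)<\infty$. Take $d>D(c)$ with $c'+nd\le c$, allowing $c'=c=\infty$, and take $\epsilon\in(0,d]$. For $y\in\Omega_{c'}$ and $0\le k\le n$, put
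\[
\cA_k(y)=\cA\big(y,V^*(y)+\epsilon+kd\big).
\]
These sets are nonempty. Each graph $\{(y,v):v\in\cA_k(y)\}$ is open, by Lemma \ref{lem:basic}(a) and continuity of $V^*$. For $k\ge1$, every map from the boundary of a $k$-simplex into $\cA_{k-1}(y)$ extends to a map from the simplex into $\cA_k(y)$.

Locally finite open covers $\mathcal U_0,\dots,\mathcal U_n$ of $\Omega_{c'}$ are now constructed in order. A \emph{chain} is a list of $k+1$ members, taken from distinct covers, whose closures in $\Omega_{c'}$ have a common point. Each chain is assigned a continuous map from the $k$-simplex into $L^2$. The map restricts on faces to the maps of the subchains, and its image lies in $\cA_k(y)$ for every common point $y$.

Suppose that this has been done for the covers with indices less than $i$. A point $y$ is a common point of finitely many existing chains. Choose a new vertex in $\cA_0(y)$. In order of increasing dimension, extend the maps of these chains over the cones from the new vertex, sending each $k$-simplex into $\cA_k(y)$. The images are compact and the graphs are open, so the same inclusions hold at all points of a closed neighborhood of $y$. Shrink this neighborhood so that it misses the closure of every earlier member whose closure does not contain $y$. Let $\mathcal U_i$ be a locally finite open refinement of these neighborhoods, and give each member the maps of one neighborhood that contains it. This completes the induction. At the first stage, also include in $\mathcal U_0$ a small neighborhood $U_*$ of the origin whose vertex is $v=0$.

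Triangulate $\Omega_{c'}$, with the origin as a vertex, so finely that each closed vertex star lies in a member of every cover and the star of the origin lies in $U_*$. Label the barycenter of each $i$-simplex by a member of $\mathcal U_i$ that contains the closed star of one of its vertices, using $U_*$ at the origin. The labels of each simplex of the barycentric subdivision form a chain whose members contain that simplex. Define $\sigma$ on the simplex by the map of this chain, in barycentric coordinates.

The pieces agree on common faces. Thus $\sigma$ is continuous, $\sigma(0)=0$, and $\sigma(y)\in\cA_n(y)$ for all $y$. Hence $P(c')\le nd+\epsilon$. Let $\epsilon\downarrow0$ and $d\downarrow D(c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $b$ be the function \eqref{eq:BT} for an interval $(a,A)$, and let $\ell=\log(A/|a|)$. Then $b(x)=\ell+\log\frac{x-a}{A-x}$ and $b''=(b')^2\tanh\frac{b-\ell}{2}$. Therefore
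\[
(b^2)''=2(b')^2\Big(1+b\tanh\frac{b-\ell}{2}\Big).
\]
By reflection, it suffices to consider $\ell\ge0$. The right side is then negative exactly where $b>1$ and $\ell>b+\log\frac{b+1}{b-1}$. The last expression attains its minimum over $b>1$ at $b=\sqrt3$, where it equals $\log r_*$. Since $b$ takes all real values, $b^2$ is convex if and only if $|\ell|\le\log r_*$.

By Lemma \ref{lem:confined}(b), Theorem \ref{thm:basis} applies with $c=\infty$ in both parts.

(a) In the original coordinates, the trajectory is affine in $u$, and both the box and the state penalty are convex. Thus $J(y,\cdot)$ is strictly convex on a convex domain, and statement (ii) of Theorem \ref{thm:basis} holds.

(b) The input $u=0$ is safe and has finite cost from every state. Start from $x_1=x_2=x^0$, where $(b^2)''(x^0)<0$. Replacing $u$ by $-u$ in \eqref{eq:example} exchanges the two coordinates and preserves the cost. A unique optimal input would therefore be $u=0$.

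Let $\xi\ne0$ be smooth, with compact support in an interval of positive times on which $(b^2)''(x^0e^{-t})<0$. The input $u=\tau(\dot\xi+\xi)/k$ gives $x_{1,2}=x^0e^{-t}\pm\tau\xi$. The second derivative of its cost with respect to $\tau$ at $\tau=0$ is
\[
\frac{2}{k^2}\int_0^\infty(\dot\xi+\xi)^2\,dt+2\int_0^\infty(b^2)''(x^0e^{-t})\,\xi^2\,dt,
\]
which is negative for large $k$. Hence $u=0$ is not optimal, and statement (ii) of Theorem \ref{thm:basis} fails. Statement (iii) then fails as well, which is the claim.
\end{proof}

\end{document}
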